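\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newcommand{\good}{\mathtt{g}}
\newcommand{\bad}{\mathtt{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Random Interleaving over Finite-State Channels:\\
When a Markov Channel Is Exactly Block Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks what channel a codeword sees when its symbols are randomly permuted and sent over a stationary Markov-modulated binary symmetric channel.
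For a Gilbert-Elliott channel with nonnegative memory, the answer at every block length is exactly one binary symmetric channel with a random crossover probability.
With negative memory, it is a shuffled collection of fixed, independent binary symmetric channels.
The main result concerns slowly varying channels with any number of states and distinct crossover probabilities.
Two explicit polynomials are built from the shortest cycles through the best and the worst state.
If both are positive on the nonnegative half-line, then every sufficiently slow version of the channel has an exact block-fading representation at all block lengths.
If either takes a negative value there, then every sufficiently slow version lacks one at some block length.
Reversible models, including quantized Rayleigh fading, fall in the first class, whereas a three-state cycle falls in the second.
When the representation exists, error probability bounds that hold across the relevant binary symmetric channels carry over without loss, for every code and every decoder that ignores the permutation and the states.
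\end{abstract}

\section{Introduction}

Two abstractions dominate the analysis of coded transmissions over fading links.
In a finite-state model, the quality of the link changes from symbol to symbol according to a Markov chain~\cite{Gilbert,Elliott,Wang}.
In a block-fading model, it is drawn once per codeword, and errors are then independent.
The first model is the natural one when a codeword spans several fades.
The second is far easier to use, because the performance of a code is an average of its performance over memoryless channels.
Block fading is usually regarded as an approximation, suited to codewords that are short compared to a fade.

In their study of queueing and code selection, Hamidi-Sepehr, Pfister and Chamberland~\cite{source} place a uniform random interleaver between a BCH code and a Gilbert-Elliott channel.
The interleaver acts within one codeword and serves to make all error patterns of a given weight equally likely.
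They carry out their analysis twice, once for the binary symmetric channel (BSC) and once for the channel with memory.
We ask whether the second problem is already contained in the first.
Is a randomly interleaved block of a Markov channel exactly a mixture of BSCs?

We briefly review what is known.
The number of errors in a block can be computed by recursions and matrix products~\cite{Elliott,Wilhelmsson}, and the occupation times of two-state chains have classical formulas~\cite{Gabriel,Pedler}.
Continuous-time occupation laws are used in~\cite{rare} to approximate the performance of block codes when transitions are rare.
These results describe how many symbols are sent in each state, which does not produce a mixture of BSCs.
In probabilistic terms, our question is whether a finite exchangeable sequence has an exact de Finetti representation.
The general theorem of Diaconis and Freedman~\cite{DF} is approximate, and it is informative only for a small fraction of the block.
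Exact extendibility has been studied for mean-field spin systems~\cite{LST} and, in a different sense, for Markov exchangeable sequences~\cite{DiCecco}.

The closest result we know of comes from matrix analysis.
Hein\"avaara~\cite{Heinavaara} showed that, for Hermitian matrices $\mathbf{U}$ and $\mathbf{V}$, the form $\operatorname{tr}(x\mathbf{U}+y\mathbf{V})^N$ is a positive mixture of $N$th powers of linear forms.
In the present language, this concerns a reversible chain with nonnegative spectrum whose trajectory is closed into a loop.
It covers neither the stationary chain of a channel model nor chains that are not reversible.

To our knowledge, the exact block-fading representations below, and the criterion for their existence, are new.
For two states, we rely on the classical fact that a continuous-time chain observed at Poisson times has a resolvent as its transition matrix (see~\cite{DMS} for such matrices).
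This argument breaks down for the standard multi-state fading models, because a chain observed at Poisson times can skip over states.
Its formal counterpart then has negative jump rates and produces a signed measure.
The main challenge is to decide whether this measure is nevertheless positive, uniformly over all time horizons.
To do so, we borrow the contour representation from Stahl's proof of the BMV conjecture~\cite{Stahl,Eremenko} and analyze it with saddle points.
The answer turns out to depend only on how the channel leaves and reenters its two extreme states.

\section{Channel Model and Random Interleaving}

The channel state $C_1,C_2,\ldots$ is a stationary, irreducible Markov chain on $\{1,\ldots,m\}$, where $m\geq2$.
Its transition matrix is $\bP$, and its stationary row vector is $\bpi$.
Given the states, the error indicators $Z_i$ are independent with $\Pr(Z_i=1)=\eps_{C_i}$.
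Throughout, we assume that
\[
0\leq\eps_1<\eps_2<\cdots<\eps_m\leq1 .
\]
Let $E=Z_1+\cdots+Z_N$, and write $\bF=\operatorname{diag}(\eps_1,\ldots,\eps_m)$ and $\bD=\bI-s\bF$.
Since $\bpi\bP=\bpi$,
\begin{equation}\label{eq:gf}
\Ex\left[(1-s)^E\right]=\bpi(\bD\bP)^N\one=\bpi(\bP\bD)^N\bP\one .
\end{equation}

The $N$ symbols of a codeword are permuted uniformly at random before transmission, and they are put back in order at the receiver.
The decoder uses neither the permutation nor the states.
It therefore faces an additive noise vector $\mathbf{Z}'$ that equals each pattern of weight $e$ with probability $\Pr(E=e)/\binom{N}{e}$.

We say that the channel is \emph{block fading at length $N$} if there is a random variable $\Theta\in[0,1]$ such that $\mathbf{Z}'$ has the law of $N$ conditionally independent Bernoulli$(\Theta)$ variables.
Equivalently,
\begin{equation}\label{eq:bf}
\bpi(\bD\bP)^N\one=\Ex\left[(1-s\Theta)^N\right]\qquad\text{for all } s .
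\end{equation}
The law of $\Theta$ may depend on $N$.
Homogenizing \eqref{eq:bf} shows that the identity is preserved when the same affine map is applied to $\Theta$ and to all the $\eps_a$.
We use this observation to set $\eps_1=0$, or to exchange the roles of states $1$ and $m$.

The average crossover probability $N^{-1}\sum_i\eps_{C_i}$ is the obvious candidate for $\Theta$, but it does not work.
Given a state sequence that is not constant, $E$ has a smaller variance than the binomial variable with the same mean.
The next proposition supplies a better candidate.

\begin{proposition}\label{prop:resolvent}
Suppose that $\bP=(\bI-\bM)^{-1}$, where all eigenvalues of $\bM$ have real part less than one.
Suppose also that, for every $T>0$, there is a random variable $X_T\in[T\eps_1,T\eps_m]$ with
\begin{equation}\label{eq:FK}
\Ex\left[e^{-sX_T}\right]=\bpi e^{T(\bM-s\bF)}\one \qquad\text{for all } s .
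\end{equation}
Then the channel is block fading at every length $N$.
One may take $\Theta=X_T/T$, where $T$ is first drawn from the gamma density $T^Ne^{-T}/N!$.
\end{proposition}

\begin{IEEEproof}
Let $[z^N]$ extract the coefficient of $z^N$.
The Dyson expansion gives
\[
[z^N]\,e^{T(\bM+z\bD)}
=\int_{t_0+\cdots+t_N=T}e^{t_0\bM}\bD e^{t_1\bM}\cdots\bD e^{t_N\bM}\,dt_1\cdots dt_N ,
\]
where all $t_i\geq0$.
The integral $\int_0^\infty e^{-t}e^{t\bM}dt=\bP$ converges absolutely, and therefore
\begin{equation}\label{eq:matrix}
\int_0^\infty e^{-T}\,[z^N]\,e^{T(\bM+z\bD)}\,dT=(\bP\bD)^N\bP .
\end{equation}
By \eqref{eq:FK}, $\bpi e^{T(\bM+z\bD)}\one=\Ex[e^{z(T-sX_T)}]$.
The coefficient of $z^N$ in this expression is $(T^N/N!)\,\Ex[(1-sX_T/T)^N]$.
Combining \eqref{eq:gf} and \eqref{eq:matrix} yields \eqref{eq:bf}.
\end{IEEEproof}

The hypotheses hold whenever $\bM$ is the generator of a continuous-time Markov chain $\tilde C_t$.
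Indeed, \eqref{eq:FK} is then the Feynman-Kac formula for $X_T=\int_0^T\eps_{\tilde C_t}dt$, with $\tilde C_0$ drawn from $\bpi$.

\section{Gilbert-Elliott Channel}

We begin with two states, $\good$ and $\bad$, with $\eps_\good<\eps_\bad$.
The chain moves from $\bad$ to $\good$ with probability $\alpha\in(0,1)$, and from $\good$ to $\bad$ with probability $\beta\in(0,1)$.
Its memory is $\mu=1-\alpha-\beta$.

\begin{thm}\label{thm:GE}
Let $N\geq2$.
The Gilbert-Elliott channel is block fading at length $N$ if and only if $\mu\geq0$.
\begin{enumerate}
\item If $\mu>0$, one may take
\begin{equation}\label{eq:theta}
\Theta=\frac1T\int_0^T\eps_{\tilde C_t}\,dt ,
\end{equation}
where $\tilde C_t$ is the stationary chain with generator $(\bP-\bI)/\mu$, and $T$ is an independent gamma variable with shape $N+1$ and unit rate.
\item If $\mu<0$, there are constants $\theta_1,\ldots,\theta_N\in(\eps_\good,\eps_\bad)$ such that $\mathbf{Z}'$ is distributed as a uniform random permutation of independent Bernoulli$(\theta_i)$ variables.
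\end{enumerate}
\end{thm}

\begin{IEEEproof}
When $\mu=0$, the channel is memoryless.
Otherwise, $\bP=\mu\bI+(1-\mu)\one\bpi$ gives $\bI-\bP^{-1}=(\bP-\bI)/\mu$.
This matrix is a generator when $\mu>0$, so Proposition~\ref{prop:resolvent} applies.

Comparing the first two factorial moments of $E$ shows that any representation must satisfy
\begin{equation}\label{eq:var}
\operatorname{Var}\Theta
=\binom N2^{-1}\sum_{i<j}\operatorname{Cov}(Z_i,Z_j)
=\frac{\pi_\good\pi_\bad(\eps_\bad-\eps_\good)^2}{\binom N2}\sum_{k=1}^{N-1}(N-k)\mu^k .
\end{equation}
When $\mu<0$, the terms of the last sum alternate in sign and decrease in magnitude, starting from a negative term.
The sum is then negative, and no representation exists.

The second item follows from a standard interlacing argument, as in~\cite{HL}.
Let $h_N(x)$ be the probability generating function of the number of visits to $\bad$.
It has degree $N$ and positive coefficients.
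The Cayley-Hamilton theorem gives
\[
h_{N+1}(x)=(1-\beta+(1-\alpha)x)\,h_N(x)-\mu x\,h_{N-1}(x),\qquad h_0=1 .
\]
Suppose that $h_N$ has roots $0>x_1>\cdots>x_N$ and that $h_{N-1}(x_i)$ has sign $(-1)^{i-1}$.
This is true for $N=1$.
Since $\mu x_i>0$, the sign of $h_{N+1}(x_i)$ is $(-1)^i$.
Hence $h_{N+1}$ has one root in each of $(x_1,0),(x_2,x_1),\ldots,(-\infty,x_N)$, and the hypothesis passes to $N+1$.
It follows that $h_N(x)=\prod_i(1-v_i+v_ix)$ with $v_i\in(0,1)$.
Therefore $\Ex[(1-s)^E]=\prod_i(1-s\theta_i)$, where $\theta_i=\eps_\good+v_i(\eps_\bad-\eps_\good)$.
\end{IEEEproof}

Thus, the customary continuous-time approximation becomes exact after two corrections.
The transition rates must be divided by $\mu$, and the block must be given a random duration.

\section{Slowly Varying Channels with Many States}

We now turn to channels with
\begin{equation}\label{eq:slow}
\bP=\bI+\delta\bQ ,
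\end{equation}
where $\bQ$ is a fixed irreducible generator and $\delta>0$ is small.
The vector $\bpi$ does not depend on $\delta$.
The quantized Rayleigh model of~\cite{Wang} has this form, with $\bQ$ tridiagonal and $\delta$ equal to the normalized Doppler frequency.
Here,
\[
\bI-\bP^{-1}=\delta\bA,\qquad \bA=\bQ(\bI+\delta\bQ)^{-1}=\bQ-\delta\bQ^2+\cdots .
\]
If $Q_{ac}=0$ while $Q_{ab}Q_{bc}>0$ for three distinct states, then $A_{ac}<0$ for all small $\delta$.
The matrix $\bA$ is then not a generator, no matter how slow the channel is.

\subsection{Cycle Polynomials}

For a series $H(s)=\sum_{j\geq0}h_js^{-j}$ that converges for large $|s|$, we write
\begin{equation}\label{eq:borel}
\check H(x)=\sum_{j\geq1}h_j\frac{x^{j-1}}{(j-1)!}=\frac1{2\pi\ii}\oint H(s)e^{sx}\,ds ,
\end{equation}
where the contour is a large, positively oriented circle.
For large $\re s$, the function $H$ is the Laplace transform of an atom of mass $h_0$ at the origin plus the density $\check H$ on $(0,\infty)$.

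Let $a\in\{1,m\}$ be an extreme state.
Consider the directed graph of positive off-diagonal entries of $\bQ$, and let $n+1\geq2$ be the length of a shortest cycle through $a$.
Summing over all such shortest cycles, define
\begin{equation}\label{eq:G}
G_a(s)=\sum_{a\to b_1\to\cdots\to b_n\to a}Q_{ab_1}Q_{b_1b_2}\cdots Q_{b_na}
\prod_{i=1}^n\left(\frac1{s\,|\eps_{b_i}-\eps_a|}-1\right)
=\sum_{j=0}^nc_js^{-j}.
\end{equation}
We call $p_a=\check G_a$ the \emph{cycle polynomial} of $a$.
It has degree $n-1$ and a positive leading coefficient.
Its value $p_a(0)=c_1$ has sign $(-1)^{n-1}$.
The integer $n$ and the coefficients $c_j$ depend on $a$.

\subsection{Two Preliminary Lemmas}

The eigenvalues of $\bF$ are simple.
We may therefore apply analytic perturbation theory~\cite[Ch.~II]{Kato} to $s^{-1}\bA-\bF$.
For large $|s|$ and small $\delta\geq0$, the eigenvalues of $\bA-s\bF$ have the form $\lambda_a(s)-s\eps_a$, and
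\begin{equation}\label{eq:branches}
\bpi e^{T(\bA-s\bF)}\one=\sum_{a=1}^mw_a(s)\,e^{T(\lambda_a(s)-s\eps_a)} .
\end{equation}
The functions $\lambda_a$ and $w_a$ are jointly analytic in $(1/s,\delta)$ near $(0,0)$, and they are real for real arguments.
Moreover, $\lambda_a(\infty)=A_{aa}$ and $w_a(\infty)=\pi_a$.
The following formula is the analog of Stahl's formula for the trace~\cite{Stahl,Eremenko}.

\begin{lemma}\label{lem:contour}
For small $\delta\geq0$ and every $T>0$, the function \eqref{eq:branches} is the Laplace transform of a signed measure $\omega_T$ of total mass one on $[T\eps_1,T\eps_m]$.
This measure consists of positive atoms at the points $T\eps_a$, together with a density.
At the point $T\theta$, where $\eps_k<\theta<\eps_{k+1}$, the density equals
\begin{equation}\label{eq:rho}
\rho_k(T,\theta)=\sum_{a\leq k}\frac1{2\pi\ii}\oint w_a(s)\,e^{T(\lambda_a(s)+s(\theta-\eps_a))}\,ds .
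\end{equation}
\end{lemma}

\begin{IEEEproof}
Apply \eqref{eq:borel} to each function $w_ae^{T\lambda_a}$, and translate the resulting measure by $T\eps_a$.
The atoms have masses $\pi_ae^{TA_{aa}}>0$.
For $\theta>\eps_m$, all $m$ terms contribute to the density.
Their integrands add up to an entire function, so the density vanishes there.
The measure thus has compact support, and the transform identity extends to all $s$.
Setting $s=0$ and using $\bA\one=\mathbf{0}$ gives the total mass.
\end{IEEEproof}

We also need the saddle-point method in a form that allows the phase to vary.

\begin{lemma}\label{lem:saddle}
Let $\phi_l$ and $\psi_l$ be analytic on a disc centered at a real point $u_0$, and real on the real axis.
Suppose that they converge uniformly to $\phi$ and $\psi$, with $\phi'(u_0)=0$, $\phi''(u_0)>0$ and $\psi(u_0)>0$.
If $z_l\to\infty$ and $h>0$ is small enough, then
\[
\frac1{2\pi\ii}\int_{u_0-\ii h}^{u_0+\ii h}\psi_l(u)\,e^{z_l\phi_l(u)}\,du
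\]
is positive for large $l$, and it equals $e^{z_l(\phi(u_0)+o(1))}$.
\end{lemma}

\begin{IEEEproof}
The integral is real by conjugate symmetry.
The function $\phi_l$ has a real critical point $u_l\to u_0$.
For small $h$ and large $l$, we have $\re\phi_l(u_l+\ii\xi)\leq\phi_l(u_l)-\phi''(u_0)\xi^2/4$ whenever $|\xi|\leq h$.
Move the segment so that it passes through $u_l$.
The two horizontal connectors contribute $O(e^{z_l(\phi(u_0)-c)})$ for some $c>0$.
Substituting $\xi=y/\sqrt{z_l}$ and using dominated convergence, we find that the new segment contributes
\[
(1+o(1))\,\frac{\psi(u_0)\,e^{z_l\phi_l(u_l)}}{\sqrt{2\pi z_l\phi''(u_0)}} ,
\]
which proves both claims.
\end{IEEEproof}

\subsection{Existence of a Block-Fading Representation}

\begin{thm}\label{thm:exist}
Suppose that $p_1$ and $p_m$ are strictly positive on $[0,\infty)$.
Then there is $\delta_0>0$, depending only on $\bQ$ and $\bF$, with the following property.
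For all $0<\delta\leq\delta_0$ and all $N\geq1$, the channel \eqref{eq:slow} is block fading at length $N$, with $\Theta\in[\eps_1,\eps_m]$.
\end{thm}

\begin{IEEEproof}
It suffices to prove that, for all small $\delta$, the measure $\omega_T$ is nonnegative for every $T>0$.
Proposition~\ref{prop:resolvent} then applies with $\bM=\delta\bA$, where $\delta X_T$ has law $\omega_{\delta T}$.

Suppose that this is false.
Then there is a sequence of triples $(\delta,T,\theta)$ with $\delta\to0$ along which the density is negative.
After passing to a subsequence, we may assume that $\theta\in(\eps_k,\eps_{k+1})$ for a fixed $k$, that $\theta\to\theta_*$, and that $T$ converges in $[0,\infty]$.
We show in three cases that $\rho_k(T,\theta)>0$ along a further subsequence, which is a contradiction.

\emph{Case 1: $T$ stays bounded.}
When $\delta=0$, the measure $\omega_T$ is the law of $\int_0^T\eps_{\tilde C_t}dt$ for the stationary chain with generator $\bQ$.
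By irreducibility, $Q_{ab}>0$ for some $a\leq k<b$.
Trajectories that make a single jump, from $a$ to $b$, give
\begin{equation}\label{eq:onejump}
\rho_k(T,\theta)\big|_{\delta=0}\geq\frac{\pi_aQ_{ab}}{\eps_b-\eps_a}\,e^{-T\max_c|Q_{cc}|} .
\end{equation}
The expression \eqref{eq:rho} is jointly continuous in $(\delta,T,\theta)$.
This includes $T=0$ and the endpoints of $[\eps_k,\eps_{k+1}]$.
Hence \eqref{eq:onejump} holds at the limit point, and $\rho_k$ is eventually positive.

\emph{Case 2: $T\to\infty$ and $\eps_1<\theta_*<\eps_m$.}
For real $s$, let $\chi(s)$ be the Perron eigenvalue of $\bQ-s\bF$.
It is simple, and irreducibility gives
\begin{equation}\label{eq:perron}
\chi(s)>Q_{aa}-s\eps_a\qquad\text{for every } a .
\end{equation}
Thus $\phi(s)=\chi(s)+s\theta_*$ tends to infinity as $s\to\pm\infty$, and it has a minimizer $s_*$.

Conjugate $\bQ-s_*\bF-\chi(s_*)\bI$ by the diagonal matrix of its right Perron vector.
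The result is an irreducible generator $\tilde\bQ$, whose stationary law we denote by $\tilde\bpi$.
For real $\xi$ and any complex vector $v$,
\[
\re\langle v,(\tilde\bQ-\ii\xi\bF)v\rangle_{\tilde\bpi}
=-\tfrac12\sum_{a\neq b}\tilde\pi_a\tilde Q_{ab}|v_a-v_b|^2 .
\]
This is negative unless $v$ is constant, and a constant vector is not an eigenvector when $\xi\neq0$.
Therefore, for $\xi\neq0$, all eigenvalues of $\bQ-(s_*+\ii\xi)\bF$ have real part less than $\chi(s_*)$.
Second-order perturbation theory gives
\[
\chi''(s_*)=\sum_{a\neq b}\tilde\pi_a\tilde Q_{ab}(v_a-v_b)^2>0,
\qquad\text{where }\tilde\bQ v=\bF\one-(\tilde\bpi\bF\one)\one\neq\mathbf{0} .
\]

Take the contour in \eqref{eq:rho} to be a fixed large circle centered at $s_*$.
By \eqref{eq:perron} and $\lambda_a(\infty)=A_{aa}\to Q_{aa}$, we can choose it so that
\[
\re\lambda_a(s)-s_*\eps_a\leq\chi(s_*)-c
\]
on the circle, for some $c>0$, all $a$, and all small $\delta$.
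On the right semicircle, write the sum over $a\leq k$ as the full sum minus the sum over $a>k$.
The full sum is entire by \eqref{eq:branches}, so its path can be moved to the vertical diameter.
What remains are the terms $a\leq k$ on the left semicircle and the terms $a>k$ on the right semicircle.
Each of them satisfies $(\theta-\eps_a)\re s\leq(\theta-\eps_a)s_*$.
Consequently,
\[
\rho_k(T,\theta)=\frac1{2\pi\ii}\int_{\text{diameter}}e^{Ts\theta}\,\bpi e^{T(\bA-s\bF)}\one\,ds
+O\big(e^{T(\phi(s_*)-c/2)}\big).
\]

Fix a short piece of the diameter around $s_*$.
By the spectral bound above and compactness, the rest of the diameter contributes $O(e^{T(\phi(s_*)-c')})$ for some $c'>0$.
On the short piece, a bound of the same form holds for the whole spectrum except the simple eigenvalue that continues $\chi$.
This eigenvalue and its weight are analytic near $s_*$, and they converge uniformly as $\delta\to0$.
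The limiting weight at $s_*$ is positive, because both Perron vectors are positive.
Lemma~\ref{lem:saddle}, with $z=T$, now shows that $\rho_k$ is eventually positive.

\emph{Case 3: $T\to\infty$ and $\theta_*\in\{\eps_1,\eps_m\}$.}
By reflection and translation, we may assume that $\theta_*=\eps_1=0$.
Then $k=1$ and $\theta\to0$.
Write
\[
\lambda(s)=\lambda_1(s)=A_{11}+\sum_{j\geq1}a_js^{-j},\qquad L=\check\lambda,\qquad W=\check w_1 .
\]
By Cauchy's estimates, the coefficients of $s^{-j}$ in $\lambda$ and $w_1$ are at most $C^j$ in magnitude for $j\geq1$, with $C$ independent of $\delta$.

We first claim that there is $x_0>0$ such that, for all small $\delta$,
\begin{equation}\label{eq:LW}
L(x)>0\quad\text{and}\quad W(x)>0\qquad\text{for }0\leq x\leq x_0 .
\end{equation}
For $W$, this follows from $W(0)=\rho_1(0,\theta)$, inequality \eqref{eq:onejump}, and continuity.
For $L$, write the eigenvector of $\bA-s\bF$ associated with $\lambda$ as $(\bI+\delta\bQ)v$, with $v_1=1$.
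The eigenvalue equation becomes
\[
\frac{\lambda}{1-\delta\lambda}=(\bQ v)_1,\qquad
v_b=t_b(\bQ v)_b\quad(b\neq1),\qquad
t_b=\frac1{s\eps_b+\lambda}-\delta .
\]
Iterating the equations for $v_b$ gives the convergent expansion
\[
\frac{\lambda}{1-\delta\lambda}=Q_{11}
+\sum_{l\geq n}\ \sum_{1\to b_1\to\cdots\to b_l\to1}Q_{1b_1}\cdots Q_{b_l1}
\prod_{i=1}^l\frac{t_{b_i}}{1-t_{b_i}Q_{b_ib_i}} ,
\]
where the walks avoid state $1$ between their endpoints and have no self-transitions.
As a power series in $(1/s,\delta)$, each factor in the product equals $1/(s\eps_{b_i})-\delta$ plus terms of higher degree.
Comparing with \eqref{eq:G}, we get
\[
\lambda=\frac{Q_{11}}{1+\delta Q_{11}}+\sum_{j=0}^nc_j\delta^{n-j}s^{-j}
+(\text{terms of total degree at least }n+1).
\]
Hence $a_j=\delta^{n-j}(c_j+O(\delta))$ for $1\leq j\leq n$.
For small $\delta>0$ and small $x\geq0$, it follows that
\[
L(x)=\delta^{n-1}p_1(x/\delta)+O\big((\delta+x)^n\big).
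\]
The polynomial $p_1$ is positive on $[0,\infty)$ and has degree $n-1$.
The first term is therefore at least a positive constant times $(\delta+x)^{n-1}$, which proves \eqref{eq:LW}.

Set $x=T\theta$, and expand $w_1e^{T\lambda}=e^{TA_{11}}w_1\sum_{l\geq0}T^l(\lambda-A_{11})^l/l!$.
Inverting term by term gives
\[
e^{-TA_{11}}\rho_1(T,\theta)=W(x)+\sum_{l\geq1}\frac{T^l}{l!}\left(\pi_1L^{*l}(x)+(W*L^{*l})(x)\right),
\]
where $*$ denotes convolution on $[0,\infty)$.
By \eqref{eq:LW}, this quantity is positive when $x\leq x_0$.
We may thus assume that $x>x_0$ along the sequence.

Define the scale $r>0$ by
\[
\sum_{j=1}^n|a_j|r^{-j}=r\theta ,
\]
and put $\Lambda(u)=(\lambda(ru)-A_{11})/(r\theta)$.
Since $a_n\to c_n>0$ and $\theta\to0$, we have $r\to\infty$.
Since $r\theta\geq a_nr^{-n}$, the terms with $j>n$ contribute $O(1/r)$ to $\Lambda$, uniformly for $u$ bounded away from zero.
Along a subsequence, and uniformly on such sets,
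\[
\Lambda(u)\to\Lambda_*(u)=\sum_{j=1}^nd_ju^{-j},\qquad\sum_{j=1}^n|d_j|=1 .
\]
In the same way, $\check\Lambda_*(y)=\lim L(y/r)/(r^2\theta)$ for every $y\geq0$.
By \eqref{eq:LW}, the nonzero polynomial $\check\Lambda_*$ is nonnegative on $[0,\infty)$.

For $\re u>0$, we have $\Lambda_*(u)=\int_0^\infty e^{-uy}\check\Lambda_*(y)\,dy$.
Hence $\phi(u)=\Lambda_*(u)+u$ has a positive second derivative on $(0,\infty)$, and it tends to infinity at both ends.
Let $u_0$ be its minimizer.
The integral formula also shows that $\Lambda_*(u_0)>0$, and that $\re\Lambda_*(u_0+\ii\xi)<\Lambda_*(u_0)$ for $\xi\neq0$.

Substituting $s=ru$ in \eqref{eq:rho} yields
\[
\rho_1(T,\theta)=\frac{re^{TA_{11}}}{2\pi\ii}\oint w_1(ru)\,e^{z(\Lambda(u)+u)}\,du,
\qquad z=rx\geq rx_0\to\infty .
\]
Take a fixed circle centered at $u_0$ that encloses the origin and on which $|\Lambda_*|\leq\Lambda_*(u_0)/2$.
As the contour, use its vertical diameter together with its left half.
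This is legitimate for large $r$.
On this contour, $w_1(ru)\to\pi_1$ uniformly, and $\re\phi$ has its unique maximum at $u_0$.
The part outside a short segment around $u_0$ is therefore $O(e^{z(\phi(u_0)-c)})$ for some $c>0$.
By Lemma~\ref{lem:saddle}, $\rho_1$ is eventually positive.
This completes the proof.
\end{IEEEproof}

\subsection{Failure of the Representation}

The preceding proof examines one particular candidate for $\Theta$, whereas \eqref{eq:bf} constrains only $N$ moments.
One might hope that another choice succeeds when the cycle condition is violated.
The next result rules this out, even if $\Theta$ is allowed to leave $[\eps_1,\eps_m]$.

\begin{thm}\label{thm:fail}
Suppose that $p_a$ takes a negative value on $[0,\infty)$ for some $a\in\{1,m\}$, and let $n+1$ be the length of a shortest cycle through $a$.
Then there is $\kappa>0$ such that, for all sufficiently small $\delta>0$, the channel \eqref{eq:slow} is not block fading at length $N=\lfloor\kappa\delta^{-(n+1)}\rfloor$.
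\end{thm}

\begin{IEEEproof}
By reflection and translation, we may assume that $a=1$ and $\eps_1=0$.
A representing variable then satisfies $|\Theta|\leq1$.
For $s>0$, the function $e^{\kappa(G_1(s)-c_0)}$ is the absolutely convergent Laplace transform of a unit atom at the origin plus the continuous density
\begin{equation}\label{eq:compound}
\sum_{l\geq1}\frac{\kappa^l}{l!}\,p_1^{*l}(x),\qquad x>0 .
\end{equation}
For fixed $x$, this density equals $\kappa p_1(x)+O(\kappa^2)$.
Fix $\kappa>0$ so small that \eqref{eq:compound} is negative somewhere.

Now fix $s\in(0,1)$.
The matrix $\bD$ has diagonal entries $D_1=1$ and $D_b=1-s\eps_b\in(0,1)$ for $b\neq1$.
As $\delta\to0$, the matrix $\bD\bP$ has a simple eigenvalue $\zeta\to1$, whose spectral projection tends to the projection onto the first coordinate.
The rest of its spectrum stays in a disc of radius less than one.
The eigenvector with $v_1=1$ satisfies
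\[
\zeta=P_{11}+\delta\sum_{b\neq1}Q_{1b}v_b,\qquad
v_b=\frac{\delta D_b}{\zeta-D_bP_{bb}}\sum_{c\neq b}Q_{bc}v_c\quad(b\neq1).
\]
Since $D_b/(\zeta-D_bP_{bb})=1/(s\eps_b)-1+O(\delta)$, iteration gives
\[
\zeta=P_{11}+\delta^{n+1}G_1(s)+O(\delta^{n+2}).
\]
With $N$ as in the statement, we conclude that
\begin{equation}\label{eq:limit}
P_{11}^{-N}\,\bpi(\bD\bP)^N\one\to\pi_1e^{\kappa G_1(s)},\qquad0<s<1 .
\end{equation}

Suppose that \eqref{eq:bf} holds along a sequence $\delta\to0$.
Let $\nu_\delta$ be $P_{11}^{-N}$ times the law of $N\Theta$, and write $k_s(y)=(1-sy/N)^N$ for $|y|\leq N$.
Then $\int k_s\,d\nu_\delta$ converges to the right side of \eqref{eq:limit}.
The functions $k_s$ are positive and converge locally uniformly to $e^{-sy}$.
The positive measures $\nu_\delta$ are therefore bounded on compact sets, and a subsequence converges vaguely to a positive measure $\nu$.
For $0<s_1<s<s_2<1$, we have
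\[
k_s(y)\leq e^{-(s-s_1)y}k_{s_1}(y)\quad(y\geq0),\qquad
k_s(y)\leq e^{-(s_2-s)|y|/2}k_{s_2}(y)\quad(y\leq0).
\]
The tails of the integrals are thus uniformly small, and $\int e^{-sy}d\nu=\pi_1e^{\kappa G_1(s)}$ on $(0,1)$.
By uniqueness of two-sided Laplace transforms, the restriction of $\nu$ to $(0,\infty)$ has a density that is a positive multiple of \eqref{eq:compound}.
This contradicts the choice of $\kappa$.
\end{IEEEproof}

In the most common situations, the two theorems reduce to a condition on the transition graph alone.

\begin{corollary}\label{cor:graph}
Consider the channel \eqref{eq:slow} with distinct crossover probabilities.
\begin{enumerate}
\item Suppose that the best and the worst state each have a two-way link to another state, as is the case when $\bQ$ is reversible.
Then, for all small $\delta$, the channel is block fading at every length.
\item Suppose that the shortest cycles through the best state, or those through the worst state, have odd length.
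Then, for all small $\delta$, the channel fails to be block fading at some length.
\end{enumerate}
Every three-state generator falls under one of these two cases.
\end{corollary}

\begin{IEEEproof}
If $n=1$, then $p_a$ is the positive constant $\sum_{b\neq a}Q_{ab}Q_{ba}/|\eps_b-\eps_a|$.
If $n$ is even, then $p_a(0)<0$.
With three states, $n\in\{1,2\}$.
\end{IEEEproof}

For longer cycles, the sign of $p_a$ depends on more than the graph.
A four-cycle whose three intermediate states all have $|\eps_b-\eps_a|=f$ contributes a positive multiple of $q(x/f)$, where $q(x)=3-3x+x^2/2$.
Although $q(3)<0$, the sum $q(x)+q(20x)=6-63x+200.5x^2$ has no real root.
Both facts persist when the crossover probabilities are perturbed to be distinct.
Hence two cycles that each violate the condition at state $a$ can satisfy it together.

\section{Performance Evaluation}

The block-fading property has a direct operational meaning.
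It is exactly the condition under which guarantees for the BSC survive channel memory.

\begin{proposition}\label{prop:transfer}
Let $J\subseteq[0,1]$ be a closed interval.
The channel is block fading at length $N$ with $\Theta\in J$ if and only if every function $\varphi:\{0,1\}^N\to[0,1]$ satisfies
\[
\Ex[\varphi(\mathbf{Z}')]\leq\max_{\theta\in J}B(\theta),
\]
where $B(\theta)$ is the mean of $\varphi$ under independent Bernoulli$(\theta)$ noise.
In that case, $\Ex[\varphi(\mathbf{Z}')]=\Ex[B(\Theta)]$.
\end{proposition}

\begin{IEEEproof}
If $\Theta$ exists, condition on it.
Conversely, the mixtures over $J$ form a compact convex set of laws.
A law outside this set is strictly separated from it by a linear functional, which can be shifted and scaled to give a function $\varphi$ with values in $[0,1]$.
\end{IEEEproof}

For a given code and decoder, we may take $\varphi$ to be the conditional probability of decoding failure, or of undetected error, given the noise pattern.
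This covers minimum distance and bounded distance decoding with any safety margin.

As an illustration, consider the voice link of~\cite{source}, with $\alpha=0.3938$, $\beta=0.0202$, $\eps_\good=0.0097$, $\eps_\bad=0.3713$ and $N=63$.
A fade lasts about $2.5$ symbols, so the channel is far from constant over a codeword.
Nevertheless, $\mu=0.586$, and Theorem~\ref{thm:GE} applies.
The variable \eqref{eq:theta} has mean $0.0273$ and, by \eqref{eq:var}, standard deviation $0.0163$.
It equals $\eps_\good$ with probability $\pi_\good(1+\beta/\mu)^{-64}\approx0.109$.
When used for pure error detection, the $(63,51)$ double-error-correcting BCH code has undetected error probability at most $2^{-12}$ on every BSC with $\theta\leq1/2$~\cite{LBF}.
By Proposition~\ref{prop:transfer}, the same bound holds on this interleaved link.

The queueing model of~\cite{source} also requires the joint law of a decoding failure and the final channel state, given the initial state.
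For $\mu>0$, this too follows from the failure curve $B(\theta)$ of the code on the BSC.
Write $(\bD\bP)^N=\bD(\bP\bD)^{N-1}\bP$ and apply \eqref{eq:matrix} entrywise.
Given $C_1=c$, one symbol has crossover probability $\eps_c$, and the other $N-1$ share the crossover probability \eqref{eq:theta}, where now $\tilde C_0=c$ and $T$ has shape $N$.
After interleaving, the failure probability is symmetric in the $N$ crossover probabilities and affine in each.
Therefore,
\[
\Pr(\text{failure},\,C_{N+1}=d\mid C_1=c)
=\Ex\left[\left(B(\Theta)+\frac{\eps_c-\Theta}{N}B'(\Theta)\right)\mathbf{1}_{\{\tilde C_T=d\}}\,\middle|\,\tilde C_0=c\right].
\]

\section{Conclusions}

A randomly interleaved Gilbert-Elliott block of length at least two is a mixture of binary symmetric channels precisely when the memory is nonnegative.
For slowly varying channels with distinct crossover probabilities, the same property at all block lengths is governed by the cycle polynomials of the two extreme states.
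Sufficiently slow reversible models always have it, while a three-state cycle lacks it however slowly it turns.

Some questions remain open.
Theorems~\ref{thm:exist} and~\ref{thm:fail} do not decide the borderline case in which a cycle polynomial touches zero without changing sign, and they do not treat states that share a crossover probability.
In addition, the threshold $\delta_0$ comes from a compactness argument and is not explicit.
A numerical value for quantized Rayleigh fading would be a useful next step.

\end{document}
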